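# Minimax Rates for Quantile Distributional Reinforcement Learning, and Root-$n$ Estimation beyond $W_2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the $m$-quantile Bellman fixed point from $n$ generative-model samples per state–action pair, under the supremum $p$-Wasserstein loss. When reward densities vanish at the ends of their support and $p>2$, the best known root-$n$ bound, due to Cheng and Zhang, has coefficient $m^{1/2-1/p}$. We show that this factor can be removed for every finite $p$ if the reward laws put mass $\exp(-o(\log^2(1/h)))$ within distance $h$ of each endpoint. This threshold is sharp. For polynomial decay, as with Beta rewards, the $W_\infty$ coefficient drops from $\sqrt m$ to $\exp(O(\sqrt{\log m}))$, which is also sharp. Without any decay condition, we determine the finite-sample minimax risk up to constants. For all $n$, all $p$, and all $m$ above a constant, it is
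$$\varepsilon\min\{m,\varepsilon^{-2}\}^{(1/2-1/p)_+},\qquad \varepsilon^2=\min\{1,\log|\mathcal S|/n\}.$$
The upper bounds need neither continuity nor exact monotonicity of the densities. They follow from a global bound on the distance to the fixed point in terms of the Bellman residual, valid in every Wasserstein order.

## 1 Introduction

Policy evaluation traditionally summarizes a policy by its expected return. Distributional reinforcement learning [1, 2] instead estimates the law of the return, which also describes its risk. A common finite representation of this law is a list of $m$ quantiles [8]. In the tabular setting, the object being learned is then the fixed point $\boldsymbol\eta_m$ of a quantile-projected Bellman operator.

A larger $m$ gives a better approximation, but it requires estimating quantiles further out in the tails. Cheng, Peng and Zhang [6] bounded the $W_\infty$ error of the model-based estimator by $\widetilde O(\sqrt{m/n})$. Cheng and Zhang [7] removed the dependence on $m$ for reward densities bounded away from zero. For densities that vanish monotonically at the endpoints, they proved the rate $n^{-1/2}$ for $p\le2$, and the rate $\min\{m^{1/2-1/p}n^{-1/2},n^{-1/p}\}$ for $p>2$. They also built an MDP whose local asymptotic risk grows like $m^{1/2-1/p}$, up to logarithms and along a subsequence of resolutions.

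Two questions remain. The hard instance of [7] has an extremely flat reward density, so it is unclear whether ordinary densities pay any price beyond $p=2$. In addition, the known bounds do not determine the worst-case risk at finite $n$. We answer both questions.

### 1.1 Our Contributions

Our first contribution is the minimax rate (Theorems 3.1 and 3.2). The upper and lower bounds match in $n$, $m$, $p$ and the number of states, with no logarithmic gap. The constants in [7] depend on the number of states, the smallest transition probability, and a modulus of continuity. Ours depend only on the discount factor and two density parameters. We also allow discontinuous densities and rewards that depend on the next state.

Our second contribution is a faster rate for $p>2$ (Theorem 3.3 and Corollary 3.1). Under the endpoint condition in the abstract, the error is $O(n^{-1/2})$ uniformly in $m$ for every finite $p$, in place of $O(n^{-1/p})$. Even without that condition, the coefficient $m^{1/2-1/p}$ improves to $o(m^{1/2-1/p})$ in every MDP covered by [7] (Theorem 3.4).

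Our third contribution is the sharpness of these improvements (Theorem 3.5). Every admissible reward density that violates the endpoint condition destroys the uniform root-$n$ rate, at some finite $p$, in a two-state MDP. The $W_\infty$ coefficient is attained by Beta rewards, and the $o(\cdot)$ can be arbitrarily slow.

The main tool is Lemma 4.2, which bounds the distance from any array to the fixed point by a constant times its Bellman residual.

### 1.2 Related Work

**Distributional reinforcement learning.** Rowland et al. [10] proved convergence of quantile temporal-difference learning and bounded the approximation error of $\boldsymbol\eta_m$. Cheng, Li, Peng and Zhang gave a finite-sample analysis [4]. They later attained the powers of $n$ and $m$ in [7] with a model-free algorithm [5]. Their bound retains the factor $m^{1/2-1/p}$ for endpoint-vanishing densities.

Several of our steps have predecessors. From [7] we take localization around the return distribution, density-weighted CDF bounds, the treatment of shifted quantile grids, and densities with many flat shelves. Comparison arrays controlled through Bellman residuals appear in [5], where they depend on the data and are combined with a local $W_2$ contraction. Our arrays are deterministic, and our residual bound is global and holds for every $p$.

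**Statistical analysis of distribution estimation.** Model-based estimation of return distributions in $W_1$ is studied in [11, 13]. For an i.i.d. sample with CDF $F$ and density $f$, Bobkov and Ledoux [3] showed that $\mathbb EW_p^p=O(n^{-p/2})$ is equivalent to finiteness of $\int[F(1-F)]^{p/2}f^{1-p}$. For $\mathrm{Beta}(k,k)$ with $k>2$, this fails once $p\ge2k/(k-2)$. Corollary 3.1 shows that the fixed point nevertheless has the root-$n$ rate at all finite orders, because the continuation return smooths the sampling error.

Section 2 fixes the setting, Section 3 states the results, and Section 4 derives them from a few lemmas. Section 5 concludes, and the appendices prove the lemmas.

## 2 Preliminaries

### 2.1 Problem Setup

An MDP $\mathcal M$ has finite state and action spaces $\mathcal S,\mathcal A$ and discount factor $\gamma\in(0,1)$. At $(s,a)$, the reward and next state $(R,S')\in[0,1]\times\mathcal S$ have joint law $Q_{s,a}$, and $S'$ has marginal $P(\cdot\mid s,a)$. An *edge* is a triple $e=(s,a,s')$ with $P(s'\mid s,a)>0$, and $\mathcal E$ is the set of edges. Given an edge $e$, the reward has CDF $G_e$ and density $g_e$, which we set to zero outside $[0,1]$.

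Fix a policy $\pi$, and put $B=(1-\gamma)^{-1}$ and $I=[0,B]$. The return $\sum_t\gamma^tR_t$ from state $s$ has law $\eta^\pi(s)$ on $I$.

### 2.2 Metrics on the Space of Measures

For $1\le p\le\infty$, $W_p(\mu,\nu)$ is the $L^p(0,1)$ distance between the quantile functions of $\mu$ and $\nu$. Its maximum over states is $\overline W_p$. An optimal coupling and Markov's inequality give
$$\mu([x-h,y+h])\ge\nu([x,y])-W_1(\mu,\nu)/h.\tag{1}$$
For an array $v\in\mathbb R^{\mathcal S\times[m]}$, let $\|v\|_{m,p}=\max_s(\frac1m\sum_i|v(s,i)|^p)^{1/p}$, with the maximum norm for $p=\infty$. Inequalities and absolute values of arrays are entrywise.

### 2.3 Distributional Bellman Operator and Quantile Projection Operator

Let $\tau_i=(2i-1)/(2m)$ and $\bar\tau_i=\min\{\tau_i,1-\tau_i\}$. An array $\theta\in\Theta_m:=I^{\mathcal S\times[m]}$ represents the laws $\eta_\theta(s)=\frac1m\sum_i\delta_{\theta(s,i)}$. We have $\overline W_p(\boldsymbol\eta_\theta,\boldsymbol\eta_\vartheta)\le\|\theta-\vartheta\|_{m,p}$, with equality if all rows are sorted.

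Given $s$, draw $A\sim\pi(\cdot\mid s)$, then $(R,S')\sim Q_{s,A}$, and an independent $J$ uniform on $[m]$. The Bellman target $R+\gamma\theta(S',J)$ has CDF
$$F_{s,\theta}(x)=\mathbb E\,G_{(s,A,S')}\big(x-\gamma\theta(S',J)\big)$$
and density $f_{s,\theta}(x)=\mathbb E\,g_{(s,A,S')}(x-\gamma\theta(S',J))$. The projected Bellman operator is $(\Phi\theta)(s,i)=F_{s,\theta}^{-1}(\tau_i)$.

For arbitrary reward laws, $\Phi$ maps $\Theta_m$ to itself and preserves order. Adding $h$ to every input adds $\gamma h$ to every output. Hence $\Phi$ is a $\gamma$-contraction in the maximum norm. Its fixed point is $\theta_m$, and $\boldsymbol\eta_m=\boldsymbol\eta_{\theta_m}$.

Replacing a law by its $m$ midpoint quantiles changes its CDF by at most $1/(2m)$. The unprojected operator is a $\gamma$-contraction in $\overline W_1$ with fixed point $\boldsymbol\eta^\pi$ [2, Proposition 4.15]. These facts give the approximation bound of [10],
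$$\overline W_1(\boldsymbol\eta_m,\boldsymbol\eta^\pi)\le B^2/(2m).\tag{2}$$

### 2.4 Main Assumptions

Fix $L\ge1$ and $b\in(0,1]$, and set $\ell=1/(16L^2)$ and $\kappa=\ell/(16B)$.

**Assumption 1.** For every edge $e$:

1. $g_e\le L$;
2. $g_e(x)\le Lg_e(y)$ whenever $x\le y\le\frac12$ or $\frac12\le y\le x$;
3. $g_e\ge b$ on $[\kappa,1-\kappa]$.

Let $\mathfrak M$ be the class of such MDPs with the given $\mathcal S,\mathcal A,\gamma,L,b$. In [7], the densities are continuous on $[0,1]$ and positive on $(0,1)$. They are also either bounded below or vanish monotonically at both endpoints. Each such MDP satisfies Assumption 1 for some $L$ and $b$.

**Notation and constants.** We use
$$k_0=\lceil B\log(8B/\ell)\rceil,\quad\rho=(b\kappa)^{k_0},\quad\beta=b\rho/2,\quad\Lambda=L/\beta,\quad m_0=\lceil8B^2/(\rho\ell)\rceil.$$
Positive constants $c,C$ depend only on $\gamma,L,b$. Constants $c_{\mathcal M},C_{\mathcal M}$ may depend on the MDP and the policy. All may change between lines, and none depends on $m,n,p,\delta$ unless indicated.

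## 3 Main Results

### 3.1 The Quantile Fixed Point Estimator

We observe $n$ i.i.d. draws from each $Q_{s,a}$, independently across pairs. Replacing $Q_{s,a}$ by its empirical law $\widehat Q_{s,a}$ defines $\widehat F_{s,\theta}$ and $\widehat\Phi$. The estimator, as in [7], is $\widehat{\boldsymbol\eta}_m=\boldsymbol\eta_{\widehat\theta_m}$, where $\widehat\theta_m$ is the fixed point of $\widehat\Phi$.

### 3.2 The Minimax Rate

Define $r_p(m,\varepsilon)=\varepsilon\min\{m,\varepsilon^{-2}\}^{(1/2-1/p)_+}$.

**Theorem 3.1.** Let $\mathcal M\in\mathfrak M$, $m\ge m_0$, $n\ge1$ and $\delta\in(0,1)$. Put $\varepsilon^2=\min\{1,\log(2|\mathcal S|/\delta)/n\}$. With probability at least $1-\delta$,
$$\overline W_p(\widehat{\boldsymbol\eta}_m,\boldsymbol\eta_m)\le C\,r_p(m,\varepsilon)\qquad\text{for all }1\le p\le\infty.$$
With $\varepsilon^2=\min\{1,|\mathcal S|\log(2|\mathcal E|/\delta)/n\}$ instead, the bound holds simultaneously for all $m\ge m_0$.

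**Theorem 3.2.** Let $L\ge2$, $b\le\frac12$ and $|\mathcal S|\ge2$, and let $\pi$ be deterministic. Put $\varepsilon^2=\min\{1,\log|\mathcal S|/n\}$. There is $m_1=m_1(\gamma,L,b)$ such that, for all $m\ge m_1$, $n\ge1$ and $1\le p\le\infty$,
$$c\,r_p(m,\varepsilon)\le\inf_{\widetilde{\boldsymbol\eta}}\sup_{\mathcal M\in\mathfrak M}\mathbb E\,\overline W_p(\widetilde{\boldsymbol\eta},\boldsymbol\eta_m)\le C\,r_p(m,\varepsilon).$$
The infimum is over all estimators. The lower bound uses only continuous unimodal densities that are positive on $(0,1)$ and vanish at both endpoints.

Thus both branches of [7, Corollary 3.1] are optimal in the worst case. For $p>2$, the cost of resolution saturates at $m\asymp n/\log|\mathcal S|$.

Some lower limit on $m$ is necessary for a uniform bound. Take $m=1$ and $\gamma>3/4$. Let $s$ lead to two absorbing states whose reward densities equal $\frac32$ and $\frac12$ on the two halves of $[0,1]$, in opposite orders. Their atoms are $B/3$ and $2B/3$. Then $\theta_1(s,1)$ jumps by at least $\gamma B/3-1>0$ as the transition probability crosses $\frac12$.

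### 3.3 Root-$n$ Rates beyond $W_2$

In this subsection, $\mathcal M\in\mathfrak M$ is fixed, every $g_e$ is positive on $(0,1)$, and $\varepsilon=\sqrt{\log(2/\delta)/n}$. Each statement holds for all $n\ge1$ and $\delta\in(0,1)$. Define the endpoint mass and the *flatness index* by
$$\psi(h)=\min_e\min\{G_e(h),1-G_e(1-h)\},\qquad\alpha=\limsup_{h\downarrow0}\frac{\log(1/\psi(h))}{\log^2(1/h)}\in[0,\infty].$$

**Theorem 3.3.** There is $K_0=K_0(\gamma,L)$ with the following property. Let $w(u)=\psi\big(\exp(-K_0\sqrt{\log(1/u)})\big)^{-3}$. With probability at least $1-\delta$, for all $m\ge m_0$ and $1\le p<\infty$,
$$\overline W_p(\widehat{\boldsymbol\eta}_m,\boldsymbol\eta_m)\le C_{\mathcal M}\,\varepsilon\Big(\int_0^{1/2}w^p\Big)^{1/p},\qquad\overline W_\infty(\widehat{\boldsymbol\eta}_m,\boldsymbol\eta_m)\le C_{\mathcal M}\,\varepsilon\,w\Big(\frac1{2m}\Big).$$

For every $\alpha'>\alpha$ we have $w(u)=O(u^{-3K_0^2\alpha'})$. This gives part (a) below, and part (b) follows by substitution.

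**Corollary 3.1.** On the event of Theorem 3.3, the following hold.

(a) If $p<\infty$ and $3K_0^2p\alpha<1$, then
$$\sup_{m\ge m_0}\overline W_p(\widehat{\boldsymbol\eta}_m,\boldsymbol\eta_m)\le C_{\mathcal M,p}\sqrt{\log(2/\delta)/n}.$$
In particular, this holds for every finite $p$ when $\alpha=0$.

(b) If $\psi(h)\ge c_{\mathcal M}h^k$ on $(0,1)$ for some $k$, then $\alpha=0$ and, for all $m\ge m_0$,
$$\overline W_\infty(\widehat{\boldsymbol\eta}_m,\boldsymbol\eta_m)\le C_{\mathcal M}\exp\big(3kK_0\sqrt{\log(2m)}\big)\sqrt{\log(2/\delta)/n}.$$

Part (b) covers all Beta rewards with shape parameters at least one. A smaller gain survives arbitrarily flat endpoints.

**Theorem 3.4.** There is a sequence $\omega_m\to0$, depending only on $\mathcal M$ and $\pi$, such that with probability at least $1-\delta$, for all $m\ge m_0$ and $2<p\le\infty$,
$$\overline W_p(\widehat{\boldsymbol\eta}_m,\boldsymbol\eta_m)\le C_{\mathcal M}\,\omega_m^{1-2/p}\,m^{1/2-1/p}\,\varepsilon.$$

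The analysis in [7] assumes $\theta_m(s,i)-\gamma\theta_m(s',j)\notin\{0,1\}$ for all indices and every $m$. We need this only to cover the finitely many remaining resolutions.

**Proposition 3.1.** If that condition holds for $m<m_0$, then $\max_{m<m_0}\overline W_\infty(\widehat{\boldsymbol\eta}_m,\boldsymbol\eta_m)\le C_{\mathcal M}\varepsilon$ with probability at least $1-\delta$.

Under the assumptions of [7], the results of this subsection therefore hold for all $m\ge1$.

### 3.4 Sharpness of the Wasserstein Rates

For a density $g$, let $\mathcal M_g$ have one action and two states $s_1,s_0$, both of which move to $s_0$. The reward has density $g$ at $s_1$ and law $\mathrm{Beta}(2,2)$ at $s_0$. Following [7], define the local risk
$$\mathcal R_{n,m,p}=\inf_{\widetilde{\boldsymbol\eta}}\sup_{Q'}\sqrt n\,\mathbb E_{Q'}\overline W_p(\widetilde{\boldsymbol\eta},\boldsymbol\eta_m(Q')).$$
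The supremum is over models with reward densities such that $\sum_s\int(\sqrt{\mathrm dQ'_s}-\sqrt{\mathrm dQ_s})^2\le1/n$, where $Q$ belongs to $\mathcal M_g$.

**Theorem 3.5.** Fix any $\gamma\in(0,1)$.

(a) Suppose $\mathcal M_g$ is as in Section 3.3 and has index $\alpha>0$. Then $\sup_n\sup_{m\ge m_0}\mathcal R_{n,m,p}=\infty$ for every $p>4+C/\alpha$.

(b) If $g$ is the $\mathrm{Beta}(k,k)$ density with $k>2$, then $\sup_n\mathcal R_{n,m,\infty}\ge\exp(c_{\mathcal M}\sqrt{\log m})$ for all large $m$.

(c) For any sequence $\omega_m\to0$, there is a continuous unimodal $g$, positive on $(0,1)$ and zero at the endpoints, with the following property. For infinitely many $m$ and all $p\ge2$, $\sup_n\mathcal R_{n,m,p}\ge\omega_mm^{1/2-1/p}$.

All three statements also hold with $\mathcal R_{n,m,p}$ replaced by $\sqrt n\,\mathbb E\,\overline W_p(\widehat{\boldsymbol\eta}_m,\boldsymbol\eta_m)$ under $\mathcal M_g$.

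In $\mathcal M_g$, the uniform root-$n$ rate therefore holds at all finite orders if and only if $\alpha=0$. When $\alpha>0$, the order at which it breaks down is comparable to $1+1/\alpha$.

## 4 Proof Outlines

This section proves the results of Section 3. The lemmas are proved in Appendix A.

### 4.1 Analysis of the Uniform Upper Bound

Let $\mathcal U_m=\{\theta\in\Theta_m:\overline W_1(\boldsymbol\eta_\theta,\boldsymbol\eta^\pi)\le\rho\ell/8\}$. By (2),
$$m\ge m_0\ \text{ and }\ \|\theta-\theta_m\|_{m,2}\le\rho\ell/16\quad\Longrightarrow\quad\theta\in\mathcal U_m.\tag{3}$$
On this set the target densities are unimodal up to a constant factor.

**Lemma 4.1.** Let $\theta\in\mathcal U_m$. Let $f$ be $f_{s,\theta}$, or the density of the target given $A=a$, and let $F$ be its CDF. Then:

(a) $f\le L$ everywhere, and $f\ge\beta$ on $[\ell,B-\ell]$;

(b) $f(x)\le Lf(y)$ if $x\le y\le\ell$ or $B-\ell\le y\le x$;

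(c) $f(x)\le\Lambda f(y)$ if $x\le y\le B-\ell$ or $\ell\le y\le x$;

(d) $\min\{F,1-F\}\le\Lambda Bf$ on $I$.

The next lemma is the residual bound. It does not require $\vartheta$ to be near the fixed point.

**Lemma 4.2.** For $m\ge m_0$, $1\le p\le\infty$ and every $\vartheta\in\Theta_m$,
$$\|\vartheta-\theta_m\|_{m,p}\le3\Lambda B^2\,\|\vartheta-\Phi\vartheta\|_{m,p}.$$

For $z>0$, say that *$\mathsf N(z)$ holds at $\theta$* if
$$|\widehat F_{s,\theta}(x)-F_{s,\theta}(x)|\le z\sqrt{f_{s,\theta}(x)}+z^2\qquad\text{for all }s\in\mathcal S,\ x\in I.$$

**Lemma 4.3.** For each $m$ and $z>0$, there is a deterministic continuous map $D:\Theta_m\to[0,\infty)^{\mathcal S\times[m]}$ with $\|D(\theta)\|_{m,2}\le12B\sqrt\Lambda\,z$ for all $\theta$, such that the following hold whenever $\theta\in\mathcal U_m$ and $\mathsf N(z)$ holds at $\theta$.

(a) $|\widehat\Phi\theta-\Phi\theta|\le D(\theta)$.

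(b) If $\Delta=|\widehat\Phi\theta-\Phi\theta|(s,i)>0$ and $v=16\Lambda Bz^2/\Delta^2$, then $\bar\tau_i\le2v\operatorname{Leb}\{x\in I:f_{s,\theta}(x)<v\}$.

**Lemma 4.4.** Let $t\ge1$ and $K=10\sqrt{B\Lambda}$.

(a) At any fixed $\theta\in\mathcal U_m$, $\mathsf N(2K\sqrt{t/n})$ holds with probability at least $1-112|\mathcal S|\exp(-t)$.

(b) With probability at least $1-28|\mathcal E|\exp(-t)$, $\mathsf N(K\sqrt{|\mathcal S|t/n})$ holds at every $\theta\in\mathcal U_m$, for every $m$.

*Proof of Theorem 3.1.* We trap the estimator between two deterministic arrays. Fix $z>0$. Brouwer's theorem gives $\theta^+,\theta^-\in\Theta_m$ with
$$\theta^+=\min\{\Phi\theta^++D(\theta^+),B\},\qquad\theta^-=\max\{\Phi\theta^--D(\theta^-),0\}.$$
Since $|\theta^\pm-\Phi\theta^\pm|\le D(\theta^\pm)$, Lemma 4.2 yields $\|\theta^\pm-\theta_m\|_{m,2}\le C_1z$, where $C_1=36\Lambda^{3/2}B^3$.

Suppose $C_1z\le\rho\ell/16$, so that $\theta^\pm\in\mathcal U_m$ by (3). If $\mathsf N(z)$ holds at both arrays, Lemma 4.3(a) gives $\widehat\Phi\theta^+\le\theta^+$ and $\widehat\Phi\theta^-\ge\theta^-$. Iterating the order-preserving contraction $\widehat\Phi$ shows that $\theta^-\le\widehat\theta_m\le\theta^+$. Hence $\|\widehat\theta_m-\theta_m\|_{m,2}\le2C_1z$. If instead $C_1z>\rho\ell/16$, the error is at most $B\le Cz$.

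Because $\theta^\pm$ are deterministic, Lemma 4.4(a) applies to them, with $t=\log(224|\mathcal S|/\delta)$. For the statement over all $m$, use Lemma 4.4(b) with $t=\log(28|\mathcal E|/\delta)$. Together with the trivial bound $B$, this proves the case $p\le2$. For $p>2$, use
$$\|v\|_{m,p}\le\|v\|_{m,\infty}^{1-2/p}\|v\|_{m,2}^{2/p}\tag{4}$$
with $v=\widehat\theta_m-\theta_m$, for which $\|v\|_{m,\infty}\le\min\{B,\sqrt m\|v\|_{m,2}\}$. ∎

### 4.2 Analysis of the Minimax Lower Bound

We use the usual reduction to testing [12]. Suppose the targets under data laws $\mathbb P_1,\dots,\mathbb P_N$ are all at distance at least $\Delta$ from the target under $\mathbb P_0$. Test whether an estimate lies within $\Delta/2$ of the latter. This shows that every estimator has maximal risk at least
$$\frac\Delta4\Big(1-\mathrm{TV}\Big(\mathbb P_0,\frac1N\sum_{k=1}^N\mathbb P_k\Big)\Big).\tag{5}$$

*Proof of Theorem 3.2.* The function $r_p(m,\cdot)$ is nondecreasing, and $r_p(m,x\varepsilon)\le x\,r_p(m,\varepsilon)$ for $x\ge1$. Integrating the tail bound of Theorem 3.1 therefore gives the upper bound.

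*The models.* Let $g_*(r)=6r(1-r)$. Let $T$ be the continuous trapezoidal density that vanishes outside $[\kappa/2,1-\kappa/2]$ and is constant on $[\kappa,1-\kappa]$. For $0<\lambda\le\frac12$, the density $g^\lambda=(1-\lambda)T+\lambda g_*$ is symmetric and unimodal. It is at most $2$ everywhere and at least $\frac12$ on $[\kappa,1-\kappa]$, so it satisfies Assumption 1.

Let every state move to an absorbing state $s_0$ with reward density $g^{1/4}$. Let $\Gamma$ be the CDF of $R+\gamma Z$, where $R\sim g_*$ and $Z\sim\eta_m(s_0)$ are independent. It is $\frac32$-Lipschitz. Since $\eta^\pi(s_0)([0,\kappa/8])>0$, (1) and (2) give constants $c_1\in(0,1]$ and $m_1\ge\max\{m_0,8/c_1\}$ such that $\Gamma(\kappa/2)\ge c_1$ for $m\ge m_1$.

Set $\lambda=\frac14$ if $p\le2$, and $\lambda=\max\{\varepsilon^2/4,\,2/(c_1m)\}\le\frac14$ if $p>2$. Let $\xi=\varepsilon/(2\sqrt\lambda)\le1$. In $\mathcal M_0$, the $N=|\mathcal S|-1$ other states have reward density $g^\lambda$. In $\mathcal M_k$, the density at the $k$th of these states, under the action chosen by $\pi$, is changed to $g^{\lambda(1+\xi)}$.

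*Indistinguishability.* Revealing the mixture component can only increase the $\chi^2$ divergence. Thus $\chi^2(g^{\lambda(1+\xi)},g^\lambda)\le\lambda\xi^2/(1-\lambda)\le\varepsilon^2$. The $N$ likelihood ratios are independent under $\mathbb P_0$, so
$$\chi^2\Big(\frac1N\sum_k\mathbb P_k,\mathbb P_0\Big)\le\frac{\exp(n\varepsilon^2)-1}N\le1.$$
The total variation distance in (5) is therefore at most $\frac12$.

*Separation.* On $[0,\kappa/2]$, the target CDF at state $k$ is $\lambda\Gamma$ in $\mathcal M_0$ and $\lambda(1+\xi)\Gamma$ in $\mathcal M_k$. For $\tau_i\in[c_1\lambda/2,c_1\lambda]$, the two quantiles $q,q'$ lie in this interval, and
$$\Gamma(q)-\Gamma(q')=\frac{\tau_i}\lambda\cdot\frac\xi{1+\xi}\ge\frac{c_1\xi}4.$$
Hence $q-q'\ge c_1\xi/6$. Since $c_1\lambda/2\ge1/m$, at least $mc_1\lambda/4$ indices qualify. We may thus take
$$\Delta=(c_1\lambda/4)^{1/p}c_1\xi/6\ge c\,\varepsilon\lambda^{1/p-1/2}\ge c\,r_p(m,\varepsilon)$$
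in (5). ∎

### 4.3 Analysis of the Rates beyond $W_2$

We work in the setting of Section 3.3. Apply Lemma 4.4(b), and apply the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality on each edge. For $\varepsilon\le c_{\mathcal M}$, this gives an event $\Omega$ of probability at least $1-\delta$ on which the following hold, with $\xi=C_{\mathcal M}\varepsilon$.

- **(E1)** For all $m\ge m_0$, we have $\|\widehat\theta_m-\theta_m\|_{m,2}\le\xi$ and $\widehat\theta_m\in\mathcal U_m$, and $\mathsf N(\xi)$ holds at $\widehat\theta_m$.
- **(E2)** For every edge and every half-line $H$, $|(\widehat Q_{s,a}-Q_{s,a})(H\times\{s'\})|\le\xi P(s'\mid s,a)$. Every edge is observed, and its empirical reward CDF satisfies $\|\widehat G_e-G_e\|_\infty\le\xi$.

Here (E1) follows from the proof of Theorem 3.1 and (3). For $\varepsilon>c_{\mathcal M}$, all claims in Section 3.3 follow from the trivial bound $B$, provided we take $\omega_m\ge m^{-1/2}$.

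A return within $h$ of zero requires about $\log(1/h)$ consecutive small rewards, so it has probability at most $\exp(-c\log^2(1/h))$. The next lemma uses this effect to turn the absolute errors in (E2) into relative errors.

**Lemma 4.5.** Let $c_\gamma=1/(16\log(3/\gamma))$. There is $h_0=h_0(\gamma,L)>0$ such that the following holds under (E2), whenever $0<h\le h_0$ and $\xi\le\psi(h)/2$. For all $m,s,x$, the CDFs $F=F_{s,\widehat\theta_m}$ and $\widehat F=\widehat F_{s,\widehat\theta_m}$ satisfy
$$|\widehat F(x)-F(x)|\le\xi\,\psi(h)^{-3}\Big[\min\{F(x),1-F(x)\}+\frac1m+\exp\big(-c_\gamma\log^2(1/h)\big)\Big].$$

*Proof of Theorem 3.3.* Choose $K_0\ge c_\gamma^{-1/2}$ with $\exp(-K_0\sqrt{\log2})\le h_0$. We claim that on $\Omega$,
$$|\widehat\theta_m-\Phi\widehat\theta_m|(s,i)\le9\Lambda B\,\xi\,w(\bar\tau_i).\tag{6}$$
Put $\lambda=\xi w(\bar\tau_i)$. If $\lambda>\frac19$, the claim is trivial. Otherwise Lemma 4.5 applies with $h=\exp(-K_0\sqrt{\log(1/\bar\tau_i)})$, and the last two terms in its bracket sum to at most $3\bar\tau_i$.

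At $x=\widehat\theta_m(s,i)$ we have $\widehat F(x-)\le\tau_i\le\widehat F(x)$. Since $F$ is continuous, the lemma gives
$$|F(x)-\tau_i|\le\lambda\big(|F(x)-\tau_i|+4\bar\tau_i\big).$$
Hence $|F(x)-\tau_i|\le\frac92\lambda\bar\tau_i\le\bar\tau_i/2$. By Lemma 4.1(d), the density is then at least $\bar\tau_i/(2\Lambda B)$ between $x$ and $F^{-1}(\tau_i)$. This proves (6).

The function $w$ is nonincreasing. Thus $w(\bar\tau_i)\le w(1/(2m))$ and $\frac1m\sum_iw(\bar\tau_i)^p\le4\int_0^{1/2}w^p$. Apply Lemma 4.2 with $\vartheta=\widehat\theta_m$. ∎

*Proof of Theorem 3.4.* By (E1) and (4), it suffices to prove the following. For each $\omega>0$, we have $\|\widehat\theta_m-\theta_m\|_{m,\infty}\le\omega\sqrt m\,\varepsilon$ on $\Omega$ once $m$ exceeds a threshold depending only on $\mathcal M,\pi,\omega$.

Suppose this inequality fails. By the maximum-norm contraction, some entry $(s,i)$ of $|\widehat\Phi\widehat\theta_m-\Phi\widehat\theta_m|$ exceeds $\omega\sqrt m\,\varepsilon/B$. Lemma 4.3(b) and $\bar\tau_i\ge1/(2m)$ give
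$$\operatorname{Leb}\{x\in I:f_{s,\widehat\theta_m}(x)<C_{\mathcal M}/(\omega^2m)\}\ge c_{\mathcal M}\omega^2.\tag{7}$$
Failure also forces $\varepsilon<B/(\omega\sqrt m)$. By (E1) and (2), $\overline W_1(\widehat{\boldsymbol\eta}_m,\boldsymbol\eta^\pi)\le C_{\mathcal M}/(\omega\sqrt m)+B^2/(2m)$.

Positivity and Assumption 1 bound each $g_e$ below on compact subsets of $(0,1)$. The proof of Lemma 4.1(a) therefore applies with any smaller width $\ell'$ in place of $\ell$. It shows that, for all large $m$, $f_{s,\widehat\theta_m}$ exceeds a fixed positive constant on $[\ell',B-\ell']$. The left side of (7) is then at most $2\ell'$ for large $m$. Choosing $2\ell'<c_{\mathcal M}\omega^2$ gives a contradiction. ∎

*Proof of Proposition 3.1.* This is the fixed-resolution argument of [6, 7]. Let $x=\theta_m(s,i)$. Since $F_{s,\theta_m}(y)<F_{s,\theta_m}(x)$ for all $y<x$, some mixture component of positive weight has $x-\gamma\theta_m(s',j)\in(0,1]$. The value $1$ is excluded by assumption, so $f_{s,\theta_m}\ge c_{\mathcal M}$ near $x$. By (E2), $\|\widehat F_{s,\theta_m}-F_{s,\theta_m}\|_\infty\le\xi$, and hence $\|\widehat\Phi\theta_m-\theta_m\|_{m,\infty}\le C_{\mathcal M}\xi$. The contraction of $\widehat\Phi$ finishes the proof. ∎

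### 4.4 Analysis of Sharpness of the Wasserstein Rates

Let $G$ be the CDF of $g$, and let $\nu=\eta^\pi(s_0)$. All three bounds come from a range of small rewards that the sample is likely to miss.

**Lemma 4.6.** Let $0<3h<y$ and $G(y)\le\frac14$. Let $0<u\le G(y-3h)\,\nu([0,h])$ and $m\ge B^2/(uh)$. Then, for $n=\lfloor1/(4G(y))\rfloor$ and all $p$,
$$\min\big\{\mathcal R_{n,m,p},\ \sqrt n\,\mathbb E\,\overline W_p(\widehat{\boldsymbol\eta}_m,\boldsymbol\eta_m)\big\}\ge\frac{h\,u^{1/p}}{32\sqrt{G(y)}}.$$
Moreover, $\nu([0,h])\ge\exp(-C_2\log^2(1/h))$ for $h\le\frac12$, where $C_2=C_2(\gamma)$. The mirror statements hold at the right endpoint.

*Proof of Theorem 3.5.* (a) Fix $0<\alpha'<\alpha$. The $\mathrm{Beta}(2,2)$ law contributes nothing to $\alpha$. By symmetry, we may therefore assume that $\varphi=-\log G$ satisfies $\varphi(x)\ge\alpha'\log^2(1/x)$ along a sequence $x\downarrow0$.

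We first find a nearby point at which $\varphi$ varies slowly, by the argument of Borel's growth lemma. Let $h(y)=\exp(-2\sqrt{\varphi(y)/\alpha'})$. Start at $y_0=x$, and set $y_{j+1}=y_j-3h(y_j)$. Stop at the first $j$ with $\varphi(y_{j+1})\le2\varphi(y_j)$. Until then, $\varphi(y_j)\ge2^j\varphi(x)$, so $h(y_j)\le x^{2\cdot2^{j/2}}$. For small $x$, all iterates thus stay in $[x/2,x]$. Since $\varphi(x/2)<\infty$, the procedure stops at some $y=y_j$.

Apply Lemma 4.6 with $h=h(y)$, $u=\exp(-(2+4C_2/\alpha')\varphi(y))$, and $m$ large. The lower bound is
$$\frac1{32}\exp\Big[\Big(\frac12-\frac{2+4C_2/\alpha'}p\Big)\varphi(y)-2\sqrt{\varphi(y)/\alpha'}\Big].$$
It diverges as $x\downarrow0$ if $p>4+8C_2/\alpha'$. Let $\alpha'\uparrow\alpha$.

(b) Take $y=\exp(-\lambda\sqrt{\log m})$ and $h=y/4$. Since $G(y)\asymp y^k$, we can take $u=m^{-1/2}$ for all large $m$, provided the constant $\lambda>0$ is small enough. The condition $m\ge B^2/(uh)$ then holds for large $m$. Lemma 4.6 with $p=\infty$ gives a bound of order $y^{1-k/2}$.

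(c) We adapt the shelf construction of [7]. Let $x_j=16^{-j}$. Let $T_j$ be the trapezoid that is $0$ outside $[x_{j+1},1-x_{j+1}]$ and $1$ on $[2x_{j+1},1-2x_{j+1}]$. Take $g$ proportional to $\sum_{j\ge1}a_jT_j$, where $a_1=1$ and $0<a_{j+1}\le a_j/2$. The normalizing integral lies in $[\frac12,2]$. Hence $G(x_j)\le a_j/4$ and $G(x_j/4)\ge a_jx_j/16$.

Apply Lemma 4.6 with $y=x_j$, $h=x_j/4$, $u=a_jx_j\nu([0,h])/16$, and $m=M_j:=\lceil B^2/(uh)\rceil$. For $p\ge2$, the bound is at least $c_jM_j^{1/2-1/p}$, where $c_j>0$ depends only on $j$ and $\gamma$. For each $j\ge2$, choose $a_j$ so small that $M_j\ge j$ and $\omega_{M_j}\le c_j$. ∎

## 5 Conclusions

We have determined the minimax risk of estimating the quantile Bellman fixed point in terms of the sample size, the resolution, the Wasserstein order and the number of states. We have also shown that the worst-case behavior for $p>2$ requires very flat reward densities. With polynomially vanishing densities, resolution has no statistical cost at any finite order.

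We have not optimized the dependence on the horizon. Our bounds on $m_0$ and on the constant in Theorem 3.1 are $\exp(O(B\log^2(2BL/b)))$. The critical order for $\alpha>0$ is determined only up to constants. For densities bounded away from zero, the $W_\infty$ bound of [7, Theorem 3.1] is already free of $m$ and is stronger than Corollary 3.1(b).

## Appendix A. Omitted Proofs of Section 4

### A.1 Proof of Lemma 4.1

The bound $f\le L$ is immediate. For the lower bound, fix $y\in I$. The points of $[\kappa,1-\kappa]$ within $2\kappa$ of $y/B$ form an interval of length at least $\kappa$. Given the state–action path, the rewards are independent. With probability at least $\rho$, the first $k_0$ of them all fall in this interval. The return is then within $2\kappa B+\gamma^{k_0}B\le\ell/4$ of $y$. By (1),
$$\eta_\theta(s')([y-\ell/2,y+\ell/2])\ge\rho/2\qquad\text{for all }s'\in\mathcal S,\ y\in I.$$
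Any $x\in[\ell,B-\ell]$ can be written as $r+\gamma y$ with $r\in[\ell,1-\ell]$ and $y\in I$. Each atom within $\ell/2$ of $y$ then has $x-\gamma\theta(s',j)\in[\kappa,1-\kappa]$. Hence $f(x)\ge b\rho/2$, which proves (a).

If $y\le\ell$, all arguments $y-\gamma\theta(s',j)$ are at most $\frac12$. If $y\ge B-\ell$, they are at least $\frac12$. So (b) follows from Assumption 1. Parts (a) and (b) give (c), and integrating (c) in $x$ gives (d). ∎

### A.2 Proof of Lemma 4.2

Fix $s$, and let $F=F_{s,\theta_m}$, with density $f$. Since $\theta_m\in\mathcal U_m$, $F$ is strictly increasing on $\{0<F<1\}$. Let $q=F^{-1}$ on $(0,1)$. Extend $q$ by $0$ on $(-\infty,0]$ and by $B$ on $[1,\infty)$.

*Step 1: shifting the quantile levels.* We show that for every $u\ge0$ there are $y_i(u)\ge0$ with
$$q(\tau_i+u)-q(\tau_i-u)\le\frac{2u}\beta+y_i(u),\qquad\frac1m\sum_iy_i(u)\le\frac uL.\tag{8}$$
This refines [7, Lemma C.3]. The interval $[q(\tau_i-u),q(\tau_i+u)]$ has mass at most $2u$, so its part in $[\ell,B-\ell]$ has length at most $2u/\beta$. Let $y_i(u)$ be the remaining length. With $T=\min\{q,\ell\}$, the part in $[0,\ell]$ has length $d_i=T(\tau_i+u)-T(\tau_i-u)$.

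Suppose $u\ge1/(4m)$, and let $k=\lceil2um\rceil\le6um$. Within one residue class of $i$ modulo $k$, the intervals $[\tau_i-u,\tau_i+u]$ have disjoint interiors. Hence $\sum_id_i\le k\ell\le6um\ell$.

Suppose $u<1/(4m)$ and $d_i>0$. The interval $[T(\frac{i-1}m),T(\tau_i-u)]$ has mass at least $1/(4m)$. By Lemma 4.1(b), every $x\in[T(\tau_i-u),T(\tau_i+u)]$ satisfies
$$\frac1{4m}\le Lf(x)\Big[T\Big(\frac im\Big)-T\Big(\frac{i-1}m\Big)\Big].$$
Integrating over these $x$ gives $d_i\le8umL\,[T(\frac im)-T(\frac{i-1}m)]$. Hence $\sum_id_i\le8umL\ell$.

The part in $[B-\ell,B]$ is symmetric. In both cases, $\frac1m\sum_iy_i(u)\le16L\ell u=u/L$, which proves (8).

*Step 2: one application of $\Phi$.* Let $p<\infty$. Say that an array has *size $(h,\sigma)$* if its absolute value is at most $h+v$, for a constant $h\ge0$ and an array $v\ge0$ with $\|v\|_{m,p}\le\sigma$. We claim that
$$\vartheta-\theta_m\text{ has size }(h,\sigma)\quad\Longrightarrow\quad\Phi\vartheta-\theta_m\text{ has size }(\gamma h+2\Lambda\sigma,\ \gamma\sigma).\tag{9}$$

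Let $V=v(S',J)$, drawn from state $s$, so that $\mathbb EV^p\le\sigma^p$. For $\lambda\ge0$, put $u=\gamma L\,\mathbb E(V-\lambda)_+\le L\sigma$. We have $V\le\lambda+(V-\lambda)_+$, and each $G_e$ is $L$-Lipschitz. Therefore
$$F(x-\gamma h-\gamma\lambda)-u\le F_{s,\vartheta}(x)\le F(x+\gamma h+\gamma\lambda)+u.$$
At $x=(\Phi\vartheta)(s,i)$, the middle term equals $\tau_i$. Since $\theta_m(s,i)=q(\tau_i)$, (8) gives
$$|\Phi\vartheta-\theta_m|(s,i)\le\gamma h+\gamma\lambda+2\Lambda\sigma+y_i(u).$$
Define $v'(s,i)=(|\Phi\vartheta-\theta_m|(s,i)-\gamma h-2\Lambda\sigma)_+$, which does not depend on $\lambda$. Then
$$\frac1m\sum_i(v'(s,i)-\gamma\lambda)_+\le\frac uL=\mathbb E(\gamma V-\gamma\lambda)_+\qquad\text{for all }\lambda\ge0.$$
For $p=1$, take $\lambda=0$. For $p>1$, use the identity $x^p=p(p-1)\int_0^\infty(x-y)_+y^{p-2}\,\mathrm dy$. In both cases, $\frac1m\sum_iv'(s,i)^p\le\mathbb E(\gamma V)^p\le(\gamma\sigma)^p$. As $s$ was arbitrary, (9) follows.

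*Step 3: iteration.* Let $\varrho=\|\vartheta-\Phi\vartheta\|_{m,p}$. By (9), if $\vartheta-\theta_m$ has size $(h,\sigma)$, it also has size $(\gamma h+2\Lambda\sigma,\gamma\sigma+\varrho)$. Starting from $(B,0)$, these pairs converge to $(2\Lambda B^2\varrho,B\varrho)$. An array of size $(h,\sigma)$ has norm at most $h+\sigma$. This proves the lemma for finite $p$, and letting $p\to\infty$ gives the remaining case. ∎

### A.3 Proof of Lemma 4.3

*Construction.* Put $\zeta=2Bz^2$ and $\chi_v(y)=\min\{y,(2v-y)_+\}$. For $y\ge0$, we have $y\mathbf 1\{y\le v\}\le\chi_v(y)\le y\mathbf 1\{y<2v\}$. Write $f=f_{s,\theta}$, and define
$$M_{s,\theta}(d)=\frac\zeta d+\int_I\chi_{\Lambda\zeta/d^2}(f(x))\,\mathrm dx,\qquad d>0.$$
This function decreases strictly from $\infty$ to $0$. It is jointly continuous in $(\theta,d)$, because $\chi_v(y)$ is Lipschitz in $(v,y)$ and translation is continuous in $L^1$. Hence
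$$D(\theta)(s,i)=2\min\{B,M_{s,\theta}^{-1}(\bar\tau_i)\}$$
is continuous in $\theta$.

At most a fraction $4x$ of the indices satisfy $\bar\tau_i\le x$. Also, $\int_0^\infty\lambda f\,\mathbf 1\{f<2\Lambda\zeta/\lambda^2\}\,\mathrm d\lambda\le\Lambda\zeta$ pointwise. Therefore
$$\frac1m\sum_i\Big(\frac{D(\theta)(s,i)}2\Big)^2\le\int_0^B8\lambda M_{s,\theta}(\lambda)\,\mathrm d\lambda\le8B\zeta(1+\Lambda)\le32\Lambda B^2z^2.$$
This proves the norm bound.

*Proof of (a).* Write $F=F_{s,\theta}$, $q=(\Phi\theta)(s,i)$ and $\widehat q=(\widehat\Phi\theta)(s,i)$. Assume $d=|\widehat q-q|/2>0$, and let $y_0$ be the midpoint of $q$ and $\widehat q$.

For $y$ strictly between $q$ and $\widehat q$, the level $\tau_i$ lies between $F(y)$ and $\widehat F_{s,\theta}(y)$. So $U(y)=|F(y)-\tau_i|-z^2$ satisfies $U\le z\sqrt f$ there. If $U(y_0)>0$, then $U$ is positive and monotone from $y_0$ to $\widehat q$, and $|(1/U)'|=f/U^2\ge z^{-2}$ almost everywhere. Integration gives $1/U(y_0)\ge d/z^2$. In every case,
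$$|F(y_0)-\tau_i|\le z^2+z^2/d\le\zeta/d.$$

The interval between $q$ and $y_0$ thus has length $d$ and mass at most $\zeta/d$. It contains a point $y$ with $f(y)\le\zeta/d^2$. By Lemma 4.1(c), $f\le\Lambda\zeta/d^2$ on all of $[0,y]$ or on all of $[y,B]$. Hence $\min\{F(y),1-F(y)\}$ is at most the integral in $M_{s,\theta}(d)$. Since $|F(y)-\tau_i|\le\zeta/d$, we obtain $\bar\tau_i\le M_{s,\theta}(d)$. This proves (a).

*Proof of (b).* Here $v=2\Lambda\zeta/d^2$. Let $\mu=\operatorname{Leb}\{x\in I:f(x)<v\}$. By Markov's inequality, $f<v$ on at least half of the interval between $q$ and $y_0$. Thus $d\le2\mu$, and
$$\bar\tau_i\le M_{s,\theta}(d)\le\frac{vd}{2\Lambda}+v\mu\le2v\mu.\qquad∎$$

### A.4 Proof of Lemma 4.4

Both parts use Lemma B.1 below.

(a) Fix $s$, and let $\sigma=\sqrt{t/n}$. Let $F_a$ and $f_a$ be the CDF and density of the target given $A=a$. Attach independent uniform indices $J_k\in[m]$ to the samples at $(s,a)$. Let $\widetilde F_a$ be the empirical CDF of the i.i.d. variables $R_k+\gamma\theta(S'_k,J_k)$. Then
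$$\widehat F_{s,\theta}=\sum_a\pi(a\mid s)\,\mathbb E[\widetilde F_a\mid\text{data}].$$

Define $Z_a=\sup_{x\in I}|\widetilde F_a(x)-F_a(x)|/(\sigma\sqrt{f_a(x)}+\sigma^2)$. Apply Lemma B.1 with $tu$ in place of $t$, and use Lemma 4.1(c). This gives $\mathbb P(Z_a>Ku)\le28\exp(-tu)$ for $u\ge1$. Hence
$$\mathbb E(Z_a^2-K^2)_+\le56K^2\int_1^\infty u\exp(-tu)\,\mathrm du\le112K^2\exp(-t).$$
By Jensen's inequality, the same bound holds for $Z^2=\sum_a\pi(a\mid s)\mathbb E[Z_a^2\mid\text{data}]$ in place of $Z_a^2$. So $\mathbb P(Z>2K)\le112\exp(-t)$.

Since $\sum_a\pi(a\mid s)f_a=f_{s,\theta}$, Cauchy–Schwarz gives $|\widehat F_{s,\theta}-F_{s,\theta}|\le Z(\sigma\sqrt{f_{s,\theta}}+\sigma^2)$. A union bound over $s$ proves (a).

(b) For each edge $e=(s,a,s')$, apply Lemma B.1 to the variables that equal $R_k$ when $S'_k=s'$ and $\infty$ otherwise. Their density is $P(s'\mid s,a)g_e$. Take a union bound over the edges.

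Let $x\le B-\ell$. Sum the left-tail bounds at the points $x-\gamma\theta(s',j)$ with weights $\pi(a\mid s)/m$. By Cauchy–Schwarz,
$$|\widehat F_{s,\theta}(x)-F_{s,\theta}(x)|\le10\Big(\frac{B|\mathcal S|t}n\,\mathbb E\,g^\uparrow_{(s,A,S')}(x-\gamma\theta(S',J))\Big)^{1/2}+\frac{5|\mathcal S|t}n.$$
For $x\le\ell$, the expectation is at most $Lf_{s,\theta}(x)$ by Assumption 1. For $\ell\le x\le B-\ell$, it is at most $L\le\Lambda f_{s,\theta}(x)$. For $x>B-\ell$, use the right-tail bounds in the same way. ∎

### A.5 Proof of Lemma 4.5

Write $\psi=\psi(h)\le\min\{1,Lh\}$. Put $k=\lfloor\log(1/h)/(2\log(3/\gamma))\rfloor$ and $h_j=(3/\gamma)^jh$. Choose $h_0$ so that, for all $h\le h_0$,
$$k\ge1,\qquad3L\sqrt h\le h^{1/4},\qquad2k^2\le1/(Lh).$$
For $1\le j\le k$ we have $h\le h_j\le\sqrt h$. So (E2) gives $\widehat G_e(h_j)\ge\psi/2$ and $\widehat G_e(2h_j)\le h^{1/4}$. Considering the cases $y\ge h_j$, $-h_j\le y<h_j$ and $y<-h_j$, we obtain
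$$\widehat G_e(y+h_j)\le\frac2\psi\widehat G_e(y)+\widehat G_e(2h_j)\,\mathbf 1\{y\ge-h_j\}.\tag{10}$$

Let $H_s$ be the CDF of $\widehat\eta_m(s)$, and let $\widehat F_s=\widehat F_{s,\widehat\theta_m}$. The fixed-point equation gives $|H_s-\widehat F_s|\le1/(2m)$. Define $A_j=2(k+1-j)/\psi$, $u_{k+1}=1$, and $u_j=h^{1/4}u_{j+1}+A_j/m$. We prove by downward induction on $j$ that
$$H_s(x+h_j)\le A_jH_s(x)+u_j\qquad\text{for all }s\in\mathcal S,\ x\in\mathbb R.\tag{11}$$

The case $j=k+1$ is trivial. For the inductive step, fix an edge $e=(s,a,s')$, and let $Z\sim\widehat\eta_m(s')$, with the data held fixed. Since $3h_j/\gamma=h_{j+1}$, the induction hypothesis gives
$$\mathbb P(\gamma Z\le x+h_j)\le A_{j+1}\mathbb P(\gamma Z\le x-2h_j)+u_{j+1}.$$
Also, $\widehat G_e(2h_j)\,\mathbb P(\gamma Z\le x-2h_j)\le\mathbb E\widehat G_e(x-\gamma Z)$. Put $y=x-\gamma Z$ in (10), and average over $Z$ and over the empirical edge weights. The result is
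$$\widehat F_s(x+h_j)\le(2/\psi+A_{j+1})\widehat F_s(x)+h^{1/4}u_{j+1}.$$
Replacing $\widehat F_s$ by $H_s$ costs at most $(A_j+1)/(2m)\le A_j/m$. This proves (11).

Now let $\mu(x)=\mathbb P(\gamma\widehat\theta_m(S',J)\le x)$, under the population transition from $s$. Rewards are nonnegative, so (E2) gives $|\widehat F(x)-F(x)|\le\xi\mu(x)$. On the other hand, $F(x)\ge\psi\mu(x-h)$. Since $h/\gamma\le h_1$, (11) yields
$$\mu(x)\le A_1\mu(x-h)+u_1\le\frac{2k}{\psi^2}F(x)+\frac{2k^2}{\psi m}+h^{k/4}.$$
We have $2k^2\le1/\psi$ and $h^{k/4}\le\exp(-c_\gamma\log^2(1/h))$. This proves the lemma with $F(x)$ in place of the minimum.

Finally, reflect rewards by $r\mapsto1-r$ and returns by $x\mapsto B-x$. This preserves the form of the Bellman target, (E2), and the bound $|H_s-\widehat F_s|\le1/(2m)$. The same argument, together with continuity of $F$, gives the bound with $1-F(x)$. ∎

### A.6 Proof of Lemma 4.6

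We have $\eta^\pi(s_1)([0,y-2h])\ge u$. By (1) and (2), $\eta_m(s_1)([0,y-h])\ge u/2$. Every law on $[y,B]$ is therefore at $W_p$ distance at least $\Delta=hu^{1/p}/2$ from $\eta_m(s_1)$.

With probability at least $1-nG(y)\ge\frac34$, no sampled reward at $s_1$ is below $y$. On that event, $\widehat\eta_m(s_1)$ is supported on $[y,B]$. The risk of the estimator is thus at least $3\Delta/4$.

For the local risk, obtain $Q'$ by conditioning the reward at $s_1$ to exceed $y$. Its fixed point at $s_1$ is supported on $[y,B]$. Its squared Hellinger distance from $Q$ is at most $2G(y)\le1/n$. The two data laws are within $nG(y)\le\frac14$ in total variation. So (5) gives risk at least $3\Delta/16$. Both claims now follow from $n\ge1/(8G(y))$.

The $\mathrm{Beta}(2,2)$ CDF is at least $r^2$. If the first $\lceil B\log(2B/h)\rceil$ rewards from $s_0$ are at most $h/(2B)$, then the return is at most $h$. This gives the bound on $\nu([0,h])$. Each step applies equally at the right endpoint. ∎

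## Appendix B. Technical Lemma for Appendix A.4

The following bound plays the role of [7, Lemma C.6]. It has explicit constants and requires no shape condition.

**Lemma B.1.** Let $Y_1,\dots,Y_n$ be i.i.d. in $I\cup\{\infty\}$, with a bounded sub-probability density $\phi$ on $I$, extended by zero. Put $\phi^\uparrow(x)=\sup_{y\le x}\phi(y)$ and $\phi^\downarrow(x)=\sup_{y\ge x}\phi(y)$. For $t\ge1$, the following holds for all real $x$ with probability at least $1-28\exp(-t)$. The empirical and true probabilities of $\{Y\le x\}$ differ by at most
$$10\sqrt{Bt\phi^\uparrow(x)/n}+5t/n.$$
Those of $\{x<Y<\infty\}$ obey the same bound with $\phi^\downarrow(x)$.

*Proof.* Let $E$ be an initial interval of $I$ with mass $v$, and let $N$ be the number of samples in $E$. Fix $u>0$. By Bernstein's inequality, $|N/n-v|\le\sqrt{2vu/n}+2u/(3n)$ with probability at least $1-2\exp(-u)$. In that case, $\sqrt{N/n}\le\sqrt v+\sqrt{u/n}$. Given $N\ge1$, the DKW inequality [9] bounds the uniform error of the conditional empirical CDF on $E$ by $\sqrt{u/(2N)}$, with probability at least $1-2\exp(-u)$. So, with probability at least $1-4\exp(-u)$, the error at every $x\in E$ is at most
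$$\frac1n\sqrt{uN/2}+|N/n-v|\le3\sqrt{vu/n}+2u/n.\tag{12}$$

For $k\ge0$, put $\lambda_k=4^kt/n$, $E_k=\{x\in I:B\phi^\uparrow(x)\le\lambda_k\}$, and $a_k=\lambda_k^{-1}\int_{E_k}\phi$. Then $a_k\le1$, and
$$\sum_ka_k=\int_I\phi(x)\sum_{k:\,\lambda_k\ge B\phi^\uparrow(x)}\lambda_k^{-1}\,\mathrm dx\le\frac43.$$
Apply (12) to $E_k$ with $u_k=t\min\{1/a_k,2^k\}$. The error on $E_k$ is at most $5\sqrt{\lambda_kt/n}$. Since $\exp(-tx)\le\exp(-t)/x$ for $t,x\ge1$, the total failure probability is at most
$$4\exp(-t)\sum_k(a_k+2^{-k})\le14\exp(-t).$$

For $x\in I$, take the least $k$ with $x\in E_k$. Then $\lambda_k\le\max\{t/n,4B\phi^\uparrow(x)\}$, which gives the first bound. It extends trivially to $x\notin I$, and by left limits to the events $\{Y<x\}$. Reflecting the finite values by $y\mapsto B-y$ gives the second bound. ∎
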